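# Using Sorted Samples to Prove the Optimality of Diverse Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** GX-Chen et al. (2026) show that uncertainty about the reward can make a diverse policy optimal. If one of $m$ actions is correct, each with equal probability, and a set of sampled actions is scored by an increasing concave function of its success count, then it is optimal to sample the $m$ actions uniformly. Their proof combines derivatives of binomial probabilities, stochastic dominance and a Lagrangian. A shorter classical route uses the concavity of Bernstein polynomials and Jensen's inequality. We give a direct proof that needs none of these tools. After sorting $n$ random points, the theorem follows in one line from linearity of expectation and the fact that any $s$ entries of a list sum to at most its $s$ largest entries. The same line covers the max set function and determines when the optimum is unique.

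## 1. Introduction

Reinforcement learning with a single scalar reward gives a policy no reason to spread its mass over several good actions. The *Randomized Objectives, Set Actions* (ROSA) criterion of GX-Chen et al. (2026) supplies such a reason: it draws the reward function at random and scores several sampled actions jointly. The main theorem of that work (Theorem 4.1) concerns equally likely one-hot rewards. It states that every strictly increasing, strictly concave score is maximized by the uniform policy on the rewarded actions.

The usual way to prove such a statement has two stages. One first establishes the shape of the expected score as a function of an action's probability, and then uses that shape to optimize over policies. Most of the work lies in the first stage, where concavity in the success *count* must be converted into concavity in the success *probability*.

Here we skip this conversion. We read the values of an arbitrary policy and of the uniform policy from the same $n$ random points. Once the points are sorted, the hypothesis on the score compares the two values directly.

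This note makes two contributions:

- We give a self-contained proof of the theorem, with no calculus, no induction and no formula for binomial probabilities (Sec. 3).
- We obtain the exact condition for uniqueness from the same argument. This also recovers the result for the max set function, which GX-Chen et al. prove separately (Sec. 4).

The contribution is the proof. The underlying inequality is classical, and Section 5 credits the ideas on which the argument builds. Complete proofs are in Appendix A.

## 2. Background

We use the single-state setting in which GX-Chen et al. state their theorem. Fix integers $m,n\ge 1$ and distinct actions $y_1^*,\dots,y_m^*$ in an action space $\mathcal Y$, which may contain other actions. The reward function $r_i$ equals $1$ at $y_i^*$ and $0$ elsewhere, and $\rho$ is uniform over $(r_i)_{i=1}^m$.

On binary rewards, a permutation-invariant set function $f$ is determined by its *success-count function* $\tilde f:\{0,\dots,n\}\to\mathbb R$, through $f(z_1,\dots,z_n)=\tilde f(z_1+\dots+z_n)$. For a policy $\pi$, write $p_i=\pi(y_i^*)$, so that $\sum_i p_i\le 1$. The **ROSA+$f$ criterion** is

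$$
\mathcal J(\pi)=\mathbb E_{R\sim\rho,\;Y_1,\dots,Y_n\overset{\text{i.i.d.}}{\sim}\pi}\Big[f\big(R(Y_1),\dots,R(Y_n)\big)\Big]
=\frac1m\sum_{i=1}^m\mathbb E\big[\tilde f(S_i)\big],\tag{1}
$$

where $S_i\sim\mathrm{Binom}(n,p_i)$ counts the samples equal to $y_i^*$. We denote the increments of the score by

$$
d_k=\tilde f(k)-\tilde f(k-1),\qquad k=1,\dots,n.
$$

Thus $\tilde f$ is non-decreasing and concave exactly when $d_1\ge\dots\ge d_n\ge0$.

### 2.1 Existing routes to the optimal policy

Let $g(p)=\mathbb E[\tilde f(S)]$ for $S\sim\mathrm{Binom}(n,p)$, so that $\mathcal J(\pi)=\frac1m\sum_i g(p_i)$.

*First-order conditions* are the route of GX-Chen et al. (2026, Appendix A.4). They differentiate the binomial probabilities and re-index the resulting sum to compute $g'$. They then show by stochastic dominance that $g'$ decreases, and conclude with a Lagrangian.

*Bernstein polynomials* give the shortest earlier route that we know. One carries out the derivative computation twice, expressing $g'$ and $g''$ through first and second differences of $\tilde f$ (Lorentz, 1953a; see Konstantopoulos et al., 2016, Lemma 2, for a probabilistic derivation). Their signs show that $g$ is non-decreasing and concave, and Jensen's inequality finishes the proof. The derivatives can be replaced by a coupling of four binomial variables, as in the theory of sample-path convexity (Shaked and Shanthikumar, 1988), but the two stages remain.

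*Crossing arguments* compare a mixture of binomials with the binomial of the same mean (Shaked, 1980; see also Mrowiec et al., 2016, Proposition 11). One shows that their likelihood ratio is convex, counts the sign changes of their difference, and applies a criterion for convex order.

## 3. Comparing policies on a common sorted sample

We prove the theorem without its strictness assumptions, so the following statement contains Theorem 4.1 of GX-Chen et al. (2026).

**Theorem 3.1. Optimality of the uniform policy.** *If $\tilde f$ is non-decreasing and concave, then $\mathcal J(\pi)\le\mathcal J(\pi^*)$ for every policy $\pi$, where*

$$
\pi^*=\frac1m\sum_{i=1}^m\delta_{y_i^*}.
$$

### 3.1 The histogram construction

To build intuition, suppose that $\sum_i p_i=1$. Draw the histogram of $\pi$ as $m$ columns inside a box of height one, and throw $n$ uniform points into the box. There are two ways to count these points.

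**Points below a horizontal line.** The number of points below height $p_i$, across all columns, is $\mathrm{Binom}(n,p_i)$. This is the law of the success count of $\pi$ under $r_i$.

**Points inside the histogram.** Whatever its shape, the histogram fills a fraction $1/m$ of the box. The number of points inside it is therefore $\mathrm{Binom}(n,1/m)$. This is the law of the success count of $\pi^*$.

Now take $\tilde f(0)=0$ and give the $k$-th lowest point the weight $d_k$. By linearity, the histogram and a randomly chosen one of the $m$ lines collect the same expected weight. The points below a line carry the largest weights, so their score *equals* their total weight. The points inside the histogram may skip some large weights, so their score is *at least* their total weight. Hence $\pi^*$ scores at least as well as $\pi$. Appendix A.1 writes this out for all policies.

### 3.2 What the argument removes

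The routes of Section 2.1 each prove an intermediate result about the binomial family and then apply a general principle to it. The proof here has neither step. It never studies $g$, and its only fact about the binomial distribution is the definition as a count of independent successes. Each hypothesis is used once: monotonicity says that the weights are non-negative, and concavity says that they are sorted. Policies with some $p_i\in\{0,1\}$, and the cases $m=1$ and $n=1$, need no separate treatment.

## 4. Beyond strict concavity: uniqueness and the max

The equality case of the same comparison shows that a single strict drop in the increments is enough for uniqueness.

**Proposition 4.1. Uniqueness of the optimal policy.** *Let $\tilde f$ be non-decreasing and concave. If $d_1>d_n$, then $\pi^*$ is the only maximizer of $\mathcal J$. For $m\ge2$, this condition is also necessary.*

For $n\ge 2$, the condition holds for every strictly increasing, strictly concave $\tilde f$. It also holds for $f=\max$, whose increments are $(1,0,\dots,0)$. The max falls outside the strict hypotheses of the original theorem, and GX-Chen et al. (2026, Section 3.2) treat it in a separate proposition. Both of their results thus follow from one argument.

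## 5. Related work

**Occupancy and binomial mixtures.** For $f=\max$, the quantity $m\mathcal J(\pi)$ is the expected number of distinct rewarded actions in the sample. Its maximization by the uniform distribution follows from Wong and Yue (1973); see also Malinovsky (2025). For general $\tilde f$, Theorem 3.1 can be deduced from any of the classical results in Section 2.1.

**Common and independent random factors.** The closest earlier idea comes from the theory of supermodular orders. There, variables that share a random factor are compared with variables that receive independent copies of it, by conditioning on the remaining noise and applying the rearrangement inequality of Lorentz (1953b); see Bäuerle (1997). Our passage from one horizontal line to the histogram is a comparison of this kind. Sorting the points makes the common-factor score linear in the success indicators, so no rearrangement theorem is needed. The representation of binomial variables by thresholding common uniform variables is standard.

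**Submodular set functions.** Assigning successive increments as weights is the greedy construction of Edmonds (1970), applied to $A\mapsto\tilde f(|A|)$. Conditionally on the heights, our comparison is an instance of the fact that the Lovász extension of a submodular function is at most its multilinear extension (Vondrák, 2013, Lemma A.4). We invoke neither result. For a function of cardinality, all that is needed is Eq. (2) below, which is immediate.

## 6. Conclusion

We proved that the uniform policy maximizes the ROSA criterion by counting one sorted sample in two ways. The argument covers every non-decreasing concave score, including the max, and identifies when the optimum is unique. Like the original theorem, it concerns equally likely reward functions, an assumption that enters through the equal widths of the histogram's columns.

## Appendix A. Proofs

### A.1 Optimality of the uniform policy

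**Theorem 3.1 (restated).** *If $d_1\ge\dots\ge d_n\ge0$, then $\mathcal J(\pi)\le\mathcal J(\pi^*)$ for every policy $\pi$.*

*Proof.* Subtracting a constant, assume $\tilde f(0)=0$. Then $\tilde f(s)=d_1+\dots+d_s$ is the sum of the $s$ largest increments, so every $A\subseteq\{1,\dots,n\}$ satisfies

$$
\sum_{k\in A}d_k\le\tilde f(|A|),\qquad\text{with equality if $A$ is an initial segment.}\tag{2}
$$

Choose numbers $q_i\ge p_i$ with $\sum_i q_i=1$. Draw $n$ independent uniform points from $\{1,\dots,m\}\times(0,1)$, and list them as $(I_k,U_k)_{k=1}^n$ with $U_1<\dots<U_n$ (ties have probability zero). Sorting looks only at the heights, so the columns $I_k$ remain i.i.d. uniform and independent of the heights. Set

$$
A_i=\{k:U_k\le p_i\},\qquad B=\{k:U_k\le q_{I_k}\}.
$$

Each $A_i$ is an initial segment. Counting the points before sorting gives $|A_i|\sim\mathrm{Binom}(n,p_i)$ and, since $\frac1m\sum_i q_i=\frac1m$, also $|B|\sim\mathrm{Binom}(n,1/m)$. Therefore

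$$
\mathcal J(\pi)
=\frac1m\sum_{i=1}^m\mathbb E\Big[\sum_{k\in A_i}d_k\Big]
=\sum_{k=1}^n d_k\,\mathbb P(U_k\le p_{I_k})
\le\mathbb E\Big[\sum_{k\in B}d_k\Big]
\le\mathbb E\big[\tilde f(|B|)\big]
=\mathcal J(\pi^*).\tag{3}
$$

The five steps use, in order: Eq. (1) with the equality in (2); that $I_k$ is uniform and independent of $U_k$; that $p_i\le q_i$ and $d_k\ge0$; the inequality in (2); and Eq. (1). $\square$

### A.2 Uniqueness of the optimal policy

**Proposition 4.1 (restated).** *Let $d_1\ge\dots\ge d_n\ge0$. If $d_1>d_n$, then $\pi^*$ is the only maximizer of $\mathcal J$. For $m\ge2$, this condition is also necessary.*

*Proof.* Keep the notation above, and suppose $d_1>d_n$, so that $d_1>0$.

If $p_i<q_i$ for some $i$, then the event $p_{I_1}<U_1\le q_{I_1}$ has probability at least $(q_i-p_i)^n/m>0$. The first inequality in (3) is then strict.

If $q_a<q_b$ for some $a,b$, then with positive probability all heights lie in $(q_a,q_b)$, while $I_1=\dots=I_{n-1}=a$ and $I_n=b$. On this event $B=\{n\}$, so $\sum_{k\in B}d_k=d_n<d_1=\tilde f(|B|)$. The second inequality in (3) is then strict.

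An optimal policy must therefore have $p_i=q_i=1/m$ for all $i$, that is, $\pi=\pi^*$.

Conversely, if $d_1=d_n$, then $\tilde f(s)=d_1s$ and $\mathcal J(\pi)=\frac{nd_1}{m}\sum_i p_i$. Every policy supported on $\{y_1^*,\dots,y_m^*\}$ is then optimal, and for $m\ge2$ there is more than one such policy. $\square$
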